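\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\step}[1]{\textbf{Step #1:}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{Global convergence and exact linearization in iterated Mean Field Games}
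\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the iterated mean field game of Graber, Matter, Morales and North, whose final cost is the convolution of the population with a smooth, radial, attractive potential of range $r$ having a nondegenerate minimum. They proved local stability of clusters more than $r$ apart, for finitely many equal players on a line. We describe the global dynamics in every dimension. For finitely many players, with any weights and any time horizon, every sequence of equilibria converges exponentially at an explicit rate. Outside a set of initial data of codimension at least one, the limiting clusters are more than $r$ apart. For short horizons and any population, finite or not, the game is smoothly conjugate to its linearization on an open dense set of bounded configurations in the uniform norm. This topology matters: for short horizons, a Baire generic measure in the $1$-Wasserstein space converges to a single cluster, and at no prescribed rate.
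\end{abstract}

\keywords{mean field games, opinion dynamics, linearization}

\maketitle

\section{Introduction}

A first-order mean field game \cite{LL} couples a Hamilton--Jacobi equation for a typical player with a continuity equation for the population. The one considered here is
\begin{equation}
\begin{split}
-\partial_s u+\tfrac12|\nabla u|^2&=0,\qquad \partial_s m-\nabla\cdot(m\nabla u)=0\qquad\text{in }\R^d\times(0,t),\\
m(0)&=m_0,\qquad u(\cdot,t)=\varphi*m(t),
\end{split}
\end{equation}
where $\varphi$ is a potential well of radius $r$. Such a coupling rewards crowding, so it violates the monotonicity condition that usually gives uniqueness. A player who starts at $x$ and expects the final distribution $m$ chooses a destination $y$ minimizing
\begin{equation}
J_t(x,y,m)=\frac{|x-y|^2}{2t}+\varphi*m(y).
\end{equation}
In equilibrium the destinations have law $m$. For small $t$ there is just one such measure, denoted $E(m_0)$, and repeated play gives the dynamical system
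\begin{equation}\label{eq:system}
m_{k+1}=E(m_k),\qquad k=0,1,2,\dots
\end{equation}

Graber, Matter, Morales and North \cite{GMMN} introduced \eqref{eq:system} as a model of coalition building. For $d=1$, small $t$ and $n$ players of equal weight, they showed that the fixed points consist of clusters at mutual distances at least $r$. Their main theorem is that a fixed point is asymptotically stable if it is \emph{sufficiently spread out}, meaning that these distances exceed $r$. Since fixed points are not isolated, this is to be read as saying that nearby orbits stay nearby and converge to a nearby fixed point. The theorem is local. It does not say whether a typical population ever approaches such a point, nor what happens when two clusters are exactly $r$ apart.

We answer both questions in every dimension. Let $\varphi$ satisfy Assumption \ref{as:phi} below, with $D^2\varphi\ge-\lambda I$. Our results are the following; the first two make up the main result, Theorem \ref{thm:main}.
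\begin{enumerate}
\item Take $n$ players with any positive weights, and any $t>0$. Every sequence of equilibria converges to clusters, however the equilibria are selected. Unless the sequence is constant, its distance to the limit is of exact order $(1+t\kappa w_*)^{-k}$. Here $D^2\varphi(0)=\kappa I$, and $w_*$ is the smallest mass of a limiting cluster whose members have not always been together. Outside a set of initial data of Hausdorff dimension at most $nd-1$, the limit is sufficiently spread out.
\item Let $t\lambda<1$, and allow any population, including a continuum. The bounded configurations that converge uniformly to a sufficiently spread out state form an open dense set in the uniform norm. On this whole set the game is $C^\infty$ conjugate to its linearization. For finite populations the conjugacy extends to a bijection onto the entire configuration space. A bounded fixed point is stable in the uniform norm if and only if it is sufficiently spread out.
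\item For any $t>0$ and any initial measure with finite first moment, almost every player converges to a cluster (Theorem \ref{thm:conv}). However, for $t\lambda<1$, a measure that is generic for the metric $W_1$ converges to a \emph{single} cluster, and at no prescribed rate (Theorem \ref{thm:mediators}). So the uniform topology in (2) cannot be replaced by that of $W_1$.
\end{enumerate}

The system \eqref{eq:system} is the implicit Euler scheme for a bounded confidence model, and the closest earlier results concern other versions of that model. Canuto, Fagnani and Tilli \cite{CFT} proved convergence in distribution for an explicit scheme. Hendrickx and Olshevsky \cite{HO} used convex Lyapunov functions in continuous time and obtained convergence of almost every agent for bounded scalar opinions. Jabin and Motsch \cite{JM} proved convergence of finite systems with normalized interactions, with a rate in dimension one. Yamasaki and Tanaka \cite{YT} gave convergence results and rate bounds for the related blurring mean shift algorithm. Stamoulas and Rathinam \cite{SR} proved Lyapunov stability of strictly separated clusters for finite systems in continuous time, and noted the instability of two agents at distance $r$. Our Theorem \ref{thm:conv} and Proposition \ref{prop:stable} adapt results of this kind to the game. To our knowledge, the exact rate for all orbits of a finite population, the bound on the exceptional set, the conjugacy, and the genericity of consensus are new.

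General theory does not seem to yield these statements. Smooth linearization usually requires nonresonance conditions \cite{St}, and global versions near an attracting manifold \cite{EKR} describe its basin without saying how large that basin is. Here resonances do occur. Moreover, a fixed point with two clusters exactly $r$ apart has the same derivative as a stable one, so no unstable eigenvalue drives orbits away from it. Two observations overcome this. First, players who share a position feel the same force, which removes the resonant terms. Second, a fixed point \emph{maximizes} the energy with respect to the positions of its clusters, so an energy-decreasing motion cannot creep toward it in the neutral directions.

After fixing notation, we construct equilibria in Section \ref{sec:solutions}. Section \ref{sec:asymptotic} leads to the main theorem, Section \ref{sec:mediators} treats generic measures in $W_1$, and Section \ref{sec:conclusion} lists some open questions.

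\subsection{Notation and assumptions}

We write $\cP_1(\R^d)$ for the probability measures with finite first moment, equipped with the Wasserstein metric $W_1$. For compactly supported measures, $W_\infty$ is the infimum over couplings of the essential supremum of $|x-y|$.

A \emph{population} is a probability space $(\Omega,\PP)$. It is \emph{finite} if $\Omega=\{1,\dots,n\}$ with positive weights. A \emph{configuration} is a map $\bx\in L^1(\Omega;\R^d)$, and $\mu_\bx$ is its law. We put $X=L^\infty(\Omega;\R^d)$ and denote its norm by $\|\cdot\|$. The $L^p$ norms are $\|\cdot\|_p$, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2$. The following holds throughout.

\begin{assumption}\label{as:phi}
The function $\varphi(x)=\phi(|x|)$ belongs to $C^\infty(\R^d)$, with $\phi=0$ on $[r,\infty)$, $\phi'>0$ on $(0,r)$, and $\kappa:=\phi''(0)>0$. We fix $\lambda$ with $D^2\varphi\ge-\lambda I$ and set $L=\sup|D^2\varphi|$.
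\end{assumption}

For $d=1$ these are the properties used in the proofs of \cite{GMMN}, and the bump function in their simulations has them. Note that $\nabla\varphi(x)=a(x)x$, where $a$ is continuous, positive for $|x|<r$, and zero elsewhere.

\section{Construction of solutions}\label{sec:solutions}

\subsection{Orbits}

We call $\by$ an \emph{equilibrium} for $\bx$ if $\by(\omega)$ minimizes $J_t(\bx(\omega),\cdot,\mu_\by)$ for almost every $\omega$. Introduce the energy, its $L^2$ gradient, and a map $\Phi$:
\[
\cG(\by)=\frac12\iint\varphi(y-z)\dif\mu_\by(y)\dif\mu_\by(z),\qquad
\nabla\cG(\by)=(\nabla\varphi*\mu_\by)\circ\by,\qquad \Phi=I+t\nabla\cG.
\]
By Taylor's formula, $\Phi$ is $C^\infty$ on $X$, with bounded derivatives of every positive order. The first-order condition for an equilibrium is $\bx=\Phi(\by)$.

\begin{definition}
An \emph{orbit} is a sequence of configurations with $\bx_k=\Phi(\bx_{k+1})$ for all $k\ge0$.
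\end{definition}

Every sequence of successive equilibria is an orbit, so results on orbits apply to every selection of equilibria. Mixed strategies are covered by taking for $\Omega$ the path space of the resulting Markov chain. In a finite population, each player picks a single destination.

\subsection{Well-posedness}

The next result extends the range $t(\lambda+L)<1$ of \cite{GMMN}.

\begin{theorem}\label{thm:wp}
In a finite population, every configuration has an equilibrium for every $t>0$. If $t\lambda<1$, then for any population:
\begin{enumerate}
\item each $\bx$ has a unique equilibrium $\tilde E(\bx)=\Phi^{-1}(\bx)$, and $\cG(\tilde E(\bx))\le\cG(\bx)$;
\item $\tilde E(\bx)=T\circ\bx$ for a map $T$ depending only on $\mu_\bx$, and $E(\mu_\bx):=\mu_{\tilde E(\bx)}$ defines a continuous map of $\cP_1(\R^d)$;
\item $\tilde E$ is a $C^\infty$ diffeomorphism of $X$, and $E$ is Lipschitz for $W_\infty$.
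\end{enumerate}
\end{theorem}

\begin{proof}
\step1 Let $\Omega$ be finite with weights $p_j$, and let $\by$ minimize the coercive function $\|\by-\bx\|_2^2/2t+\cG(\by)$. Varying one coordinate shows that $y_j$ minimizes $|y-x_j|^2/2t+\sum_{i\ne j}p_i\varphi(y-y_i)$. It also minimizes $p_j\varphi(y-y_j)$. The sum of these is $J_t(x_j,y,\mu_\by)$, so $\by$ is an equilibrium.

\step2 Let $t\lambda<1$. The second derivative of $\cG$ in a direction $\bh\in L^2$ is at least
\[
-\frac\lambda2\iint|\bh(\omega)-\bh(\omega')|^2\dif\PP\dif\PP\ge-\lambda\|\bh\|_2^2.
\]
Hence $\bh\mapsto\frac12\|\bh\|_2^2+t\cG(\bx+\bh)$ is $(1-t\lambda)$-strongly convex on $L^2$, and its minimizer is its only critical point. Since $\nabla\cG$ is uniformly bounded, the critical points are exactly the solutions of $\Phi(\bx+\bh)=\bx$. As $J_t$ is convex in $y$, the solution is an equilibrium. Comparison with $\bh=0$ completes (1).

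Let $T$ be the equilibrium for the identity map on the population $(\R^d,\mu_\bx)$. Then $\tilde E(\bx)=T\circ\bx$ by uniqueness. If $\bh,\bh'$ are the minimizers for $\bx,\bx'$, strong convexity gives
\[
(1-t\lambda)\|\bh-\bh'\|_2\le t\|\nabla\cG(\bx+\bh)-\nabla\cG(\bx'+\bh)\|_2\le C\|\bx-\bx'\|_1^{1/2},
\]
because $\nabla\cG$ is bounded in $L^\infty$ and Lipschitz in $L^1$. Taking a coupling as the population proves (2).

\step3 The operator $D\Phi(\by)$ is symmetric on $L^2$ and bounded below by $1-t\lambda$. So for $\mathbf f\in X$ the equation $D\Phi(\by)\bh=\mathbf f$ has a unique solution in $L^2$, with $\|\bh\|_2\le\|\mathbf f\|/(1-t\lambda)$. Pointwise, the equation reads
\[
\bigl(I+tD^2\varphi*\mu_\by(\by(\omega))\bigr)\bh(\omega)=\mathbf f(\omega)+t\int D^2\varphi(\by(\omega)-\by(\omega'))\bh(\omega')\dif\PP(\omega').
\]
Thus $(1-t\lambda)\|\bh\|\le\|\mathbf f\|+tL\|\bh\|_2$. So $D\Phi(\by)^{-1}$ is bounded on $X$, uniformly in $\by$ and $\Omega$. The inverse function theorem, and again the use of couplings as populations, give (3).
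\end{proof}

\section{Asymptotic behavior of the equilibrium map}\label{sec:asymptotic}

We first show that all orbits converge. We then attach asymptotic data to each uniformly convergent orbit, and show that these data can be prescribed freely.

\subsection{General properties of orbits}

\begin{definition}
A configuration $\bc$ is a \emph{cluster state} if distinct points of $\operatorname{supp}\mu_\bc$ are at distance at least $r$. A bounded cluster state takes finitely many values $c_1,\dots,c_M$, on sets $\Omega_1,\dots,\Omega_M$ of masses $w_i>0$. These sets, modulo null sets, form its \emph{partition}. Its \emph{gap} is $g=\min_{i\ne j}|c_i-c_j|$, with $g=\infty$ if $M=1$. It is \emph{sufficiently spread out} if $g>r$.
\end{definition}

\begin{theorem}\label{thm:conv}
Let $t>0$, and let $(\bx_k)$ be an orbit with laws $m_k\in\cP_1(\R^d)$.
\begin{enumerate}
\item For every convex Lipschitz $f$, the sequence $\int f\dif m_k$ is non-increasing. In particular, the mean is conserved, and a closed convex set containing $\operatorname{supp}m_0$ contains every $\operatorname{supp}m_k$.
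\item There is a cluster state $\bc$ such that $\bx_k\to\bc$ almost everywhere and $W_1(m_k,\mu_\bc)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\step1 By mollification, assume that $f$ is smooth. Let $B_f(x,y)=f(x)-f(y)-\nabla f(y)\cdot(x-y)\ge0$. Symmetrizing as in \cite{HO}, we obtain
\begin{multline}\label{eq:dissipation}
\int f\dif m_k-\int f\dif m_{k+1}=\int B_f(\bx_k,\bx_{k+1})\dif\PP\\
+\frac t2\iint a(y-z)\,(\nabla f(y)-\nabla f(z))\cdot(y-z)\dif m_{k+1}(y)\dif m_{k+1}(z).
\end{multline}
Both terms are non-negative. Linear functions and distances to convex sets give the rest of (1).

\step2 The choice $f=(|x|-R)_+$ shows that the first moments are uniformly integrable, so $(m_k)$ is relatively compact in $\cP_1(\R^d)$. From now on let $f=\sqrt{1+|x|^2}$. For $\psi\in C_c^\infty$, the function $\psi+Cf$ is convex when $C$ is large, so $\int\psi\dif m_k$ converges. Hence $m_k$ has a limit $m_\infty$ in $W_1$.

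Both terms on the right of \eqref{eq:dissipation} are summable in $k$. The second integrand is bounded and continuous, and is positive when $0<|y-z|<r$. Therefore no two points of $\operatorname{supp}m_\infty$ are at a distance in $(0,r)$. The first term gives $B_f(\bx_k,\bx_{k+1})\to0$ almost everywhere. Steps have length at most $t\sup|\nabla\varphi|$, and $f$ is strongly convex on bounded sets. So for almost every player, the steps taken from any given ball tend to zero in length.

\step3 We have $\bx_k=S_k\circ\bx_{k+1}$, where $S_k=I+t\nabla\varphi*m_{k+1}$. Put $S=I+t\nabla\varphi*m_\infty$. Then $\varepsilon_k:=\sup|S_k-S|\le tLW_1(m_{k+1},m_\infty)\to0$. At an atom $c$ of $m_\infty$ with mass $w$, we have $S(c)=c$ and $DS(c)=(1+t\kappa w)I$. Choose $\rho_c>0$ and $q_c>1$ such that $|S(y)-c|\ge q_c|y-c|$ on $B(c,2\rho_c)$.

Fix a player as in Step 2. If $k$ is large and $\bx_k(\omega)\in B(c,\rho_c)$, then $\bx_{k+1}(\omega)\in B(c,2\rho_c)$, and so
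\[
|\bx_{k+1}(\omega)-c|\le q_c^{-1}\bigl(|\bx_k(\omega)-c|+\varepsilon_k\bigr)<\rho_c .
\]
Thus a player who visits $B(c,\rho_c)$ infinitely often converges to $c$. For a finite set $F$ of atoms, put $O=\bigcup_{c\in F}B(c,\rho_c)$. The probability of visiting $O$ infinitely often is at least $\limsup_k m_k(O)\ge m_\infty(F)$, which can be made arbitrarily close to $1$. So almost every player converges, and the limit has law $m_\infty$.
\end{proof}

Cluster states satisfy $\nabla\cG(\bc)=0$. Applying the theorem to constant orbits shows that they are the only fixed points of $\Phi$.

\subsection{Spectral properties and stability}

Fix a partition $\Omega_1,\dots,\Omega_M$ with masses $w_i>0$. Let $V\subset X$ be the finite-dimensional space of configurations constant on each $\Omega_i$, and let $P:X\to V$ average over each $\Omega_i$. Put $Q=I-P$ and $Q_i=\mathbf 1_{\Omega_i}Q$, so that $\|Q\by\|=\max_i\|Q_i\by\|$. Since $D^2\varphi(0)=\kappa I$ and $D^2\varphi(x)=0$ for $|x|\ge r$, every cluster state $\bc$ with this partition has
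\begin{equation}\label{eq:A}
D\Phi(\bc)=A:=P+\sum_{i=1}^M\beta_iQ_i,\qquad\beta_i=1+t\kappa w_i .
\end{equation}
Since $\varphi\le0$, it also satisfies
\begin{equation}\label{eq:max}
\cG(\bu)\le\cG(\bc)=\tfrac12\varphi(0)\sum_i w_i^2\qquad\text{for all }\bu\in V .
\end{equation}
Observe that two bounded cluster states with $\|\bc-\bc'\|<r/2$ have the same partition. Indeed, players who are together in one state are less than $r$ apart in the other, hence together.

\begin{proposition}\label{prop:stable}
Let $t\lambda<1$, and let $\bc$ be a bounded cluster state with gap $g$.
\begin{enumerate}
\item If $g>r$ and $\|\bx-\bc\|<\frac12\min\{r,g-r\}$, then $\|\tilde E^k(\bx)-\bc\|\le\|\bx-\bc\|$ for all $k$, and $\tilde E^k(\bx)$ converges in $X$ to the sufficiently spread out state $P\bx$.
\item If $g=r$, there are configurations arbitrarily close to $\bc$ in $X$ whose limits are at distance at least $r/2$ from $\bc$.
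\end{enumerate}
\end{proposition}

\begin{proof}
\step1 We split the game as in \cite{GMMN}. Suppose that $\bx$ maps each $\Omega_i$ into a closed convex set $K_i$, and that these sets are at mutual distances at least $r$. Let each $\Omega_i$ play alone, with the conditional probability and horizon $tw_i$. By Theorem \ref{thm:conv}(1), it stays in $K_i$ and keeps its mean. The groups therefore exert no force on each other, and together they form the orbit $\bx_k=\tilde E^k(\bx)$.

\step2 For (1), take $K_i=\overline B(c_i,\rho)$ with $\rho=\|\bx-\bc\|$. This gives the first claim. For the second we use a standard contraction of convex hulls, cf.\ \cite{Ch}. Let $a_0>0$ be the minimum of $a$ on $\overline B(0,2\rho)$. For a unit vector $e$, put $s_k=\operatorname{ess\,sup}_{\Omega_i}e\cdot(\bx_k-P\bx)\ge0$. Evaluate $\bx_k=\Phi(\bx_{k+1})$ at players who attain $s_{k+1}$ up to $\varepsilon$. This gives
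\[
s_k\ge s_{k+1}+ta_0\int_{\Omega_i}\bigl(s_{k+1}-e\cdot(\bx_{k+1}-P\bx)\bigr)\dif\PP-C\varepsilon=(1+ta_0w_i)s_{k+1}-C\varepsilon.
\]
Letting $\varepsilon\to0$, we find $\bx_k\to P\bx$ in $X$. The gap of $P\bx$ is at least $g-2\rho>r$.

\step3 For (2), take two clusters at distance $r$ and move one slightly toward the other. This makes the energy strictly less than $\cG(\bc)$. By Theorem \ref{thm:wp}(1), the same holds for the limit $\bc'$. By \eqref{eq:max}, $\bc'$ has a different partition, so $\|\bc'-\bc\|\ge r/2$.
\end{proof}

For $\bc\in V$ and $\by\in X$, define the remainder $N(\bc,\by)=\Phi(\bc+\by)-\Phi(\bc)-D\Phi(\bc)\by$. It satisfies $\|N(\bc,\by)\|\le C\|\by\|^2$. The next lemma replaces a nonresonance condition.

\begin{lemma}\label{lem:factor}
There are smooth maps $R_i:V\times X\to\mathcal L(X)$, with bounded derivatives, such that
\[
Q_iN(\bc,\by)=R_i(\bc,\by)Q_i\by,\qquad\|R_i(\bc,\by)\|\le C\|\by\|.
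\]
In particular, if $\bc$ is a cluster state with the given partition, then
\begin{equation}\label{eq:block}
Q_i\Phi(\bx)=\bigl(\beta_i+R_i(\bc,\bx-\bc)\bigr)Q_i\bx\qquad\text{for all }\bx\in X.
\end{equation}
\end{lemma}

\begin{proof}
The closed subspace $\ker Q_i$ consists of the configurations constant on $\Omega_i$. It contains $\bc$ and is mapped into itself by $\Phi$, hence also by $D\Phi(\bc)$ and $N(\bc,\cdot)$. So $Q_iN(\bc,\by-Q_i\by)=0$, and we may take $R_i(\bc,\by)=\int_0^1Q_iD_\by N(\bc,\by-sQ_i\by)\dif s$.
\end{proof}

\subsection{Linearization}

Put $\theta=\max_i\beta_i^{-1}<1$. The next two propositions hold for all $t>0$ and allow the gap to equal $r$.

\begin{proposition}\label{prop:rate}
Suppose that an orbit $(\bx_k)$ converges in $X$ to a cluster state $\bc$, and use the partition of $\bc$. Then there is $\xi\in\ker P$ such that
\begin{equation}\label{eq:data}
\|A^k(\bx_k-\bc)-\xi\|=O(\theta^k).
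\end{equation}
We have $Q_i\xi=0$ if and only if every $\bx_k$ is constant on $\Omega_i$. If $\xi=0$, the orbit is constant. Otherwise, with $w_*=\min\{w_i:Q_i\xi\ne0\}$ and a constant $C$ depending on the orbit,
\begin{equation}\label{eq:rate}
C^{-1}(1+t\kappa w_*)^{-k}\le\|\bx_k-\bc\|\le C(1+t\kappa w_*)^{-k}\qquad\text{for all large }k.
\end{equation}
\end{proposition}

We call $(\bc,\xi)$ the \emph{asymptotic data} of the orbit. The restriction of $\xi$ to $\Omega_i$ is the limiting shape of the $i$th cluster after magnification by $\beta_i^k$, as in Koenigs' construction for one complex variable.

\begin{proof}
\step1 Write $\by_k=\bx_k-\bc$, $\bu_k=P\bx_k$ and $\bv_k=Q\bx_k=Q\by_k$. Since $\by_k\to0$, \eqref{eq:block} gives $q<1$ such that $\|\bv_{k+1}\|\le q\|\bv_k\|$ for large $k$.

\step2 We show that the centers $\bu_k$ converge as fast as $\bv_k$. Put
\[
\bd_k=\bu_k-\bu_{k+1}=tP\nabla\cG(\bx_{k+1}),\qquad\be_k=tP\nabla\cG(\bu_{k+1})-\bd_k .
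\]
Then $\|\be_k\|_2\le C\|\bv_{k+1}\|$. By \eqref{eq:A}, the Hessian of $\cG|_V$ vanishes at $\bc$. For large $k$, Taylor's formula at $\bu_{k+1}$ therefore gives
\[
t\bigl(\cG(\bu_k)-\cG(\bu_{k+1})\bigr)\ge\langle\bd_k+\be_k,\bd_k\rangle-\tfrac14\|\bd_k\|_2^2\ge\tfrac14\|\bd_k\|_2^2-\tfrac12\|\be_k\|_2^2.
\]
Sum from $k$ to infinity. The left side becomes $t(\cG(\bu_k)-\cG(\bc))$, which is non-positive by \eqref{eq:max}. With Step 1, this yields
\[
\|\bd_k\|_2^2\le2\sum_{l\ge k}\|\be_l\|_2^2\le C\|\bv_k\|^2 .
\]
All norms on $V$ are equivalent, so $\|\bu_k-\bc\|\le\sum_{l\ge k}\|\bd_l\|\le C\|\bv_k\|$. Hence for large $k$,
\begin{equation}\label{eq:slave}
\tfrac12\|\bv_k\|\le\|\by_k\|\le C\|\bv_k\|.
\end{equation}
In particular, $\sum_k\|\by_k\|<\infty$.

\step3 Let $\bz^i_k=\beta_i^kQ_i\by_k$. By \eqref{eq:block},
\begin{equation}\label{eq:cauchy}
\|\bz_k^i-\bz_{k+1}^i\|\le C\|\by_{k+1}\|\,\|\bz_{k+1}^i\|.
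\end{equation}
The coefficients are summable, so $(\bz_k^i)$ is bounded and converges to some $\xi^i\in Q_iX$. Also $\|\bz_k^i\|\le\|\xi^i\|\prod_{l>k}(1+C\|\by_l\|)$, so $\xi^i=0$ only if all $\bz_k^i$ vanish. Put $\xi=\sum_i\xi^i$.

If $\xi=0$, then $\bx_k=\bc$ for large $k$ by \eqref{eq:slave}, and for all $k$ by applying $\Phi$. Otherwise \eqref{eq:slave} gives \eqref{eq:rate}. In both cases $\|\by_k\|=O(\theta^k)$, so \eqref{eq:cauchy} gives $\|\bz_k^i-\xi^i\|=O(\theta^k)$. Since $A^k\by_k=P\by_k+\sum_i\bz_k^i$, we obtain \eqref{eq:data}.
\end{proof}

For the converse we use the implicit function theorem in a sequence space, following Irwin's approach to stable manifolds \cite{Ir}. We then extend along the dynamics, as is usual in global linearization \cite{EKR}.

\begin{proposition}\label{prop:wave}
For every bounded cluster state $\bc$ and every $\xi\in\ker P$, exactly one orbit has asymptotic data $(\bc,\xi)$. Denote its initial point by $\Psi(\bc,\xi)$. Near each such pair, $\Psi$ is the restriction of a $C^\infty$ map from an open subset of $V\times\ker P$ into $X$. If $t\lambda<1$, this map can be taken to be a local diffeomorphism.
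\end{proposition}

\begin{proof}
\step1 Let $Z$ be the Banach space of sequences $\zeta=(\zeta_k)_{k\ge0}$ in $X$ with $\|\zeta\|_Z=\sup_k\theta^{-k}\|\zeta_k\|<\infty$. Given $(\xi,\zeta)\in\ker P\times Z$, put
\[
\bz_k=\xi+\zeta_k,\qquad\by_k=A^{-k}\bz_k .
\]
The operators $A^{-k}$ are uniformly bounded and $\|A^{-k}\xi\|\le\theta^k\|\xi\|$. So $(\by_k)\in Z$ and $(\bz_k)\in\ell^\infty(X)$ are bounded linear functions of $(\xi,\zeta)$. For any $\bc\in V$, define
\[
\Gamma(\bc,\by,\bz)=PN(\bc,\by)+\sum_i\beta_i^{-1}R_i(\bc,\by)Q_i\bz .
\]
By Lemma \ref{lem:factor}, $A^kN(\bc,\by_{k+1})=\Gamma(\bc,\by_{k+1},\bz_{k+1})$.

If $\bc$ is a cluster state with the given partition, then $(\bc+\by_k)$ is an orbit exactly when $\by_k=A\by_{k+1}+N(\bc,\by_{k+1})$ for all $k$. Multiplying by $A^k$ and summing, we see that this is equivalent to
\begin{equation}\label{eq:fp}
\zeta=\mathcal T(\bc,\xi,\zeta),\qquad\mathcal T(\bc,\xi,\zeta)_k:=\sum_{l>k}\Gamma(\bc,\by_l,\bz_l).
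\end{equation}
In view of \eqref{eq:data}, the orbits with data $(\bc,\xi)$ correspond exactly to the solutions $\zeta\in Z$ of \eqref{eq:fp}.

\step2 The map $\mathcal T:V\times\ker P\times Z\to Z$ is smooth. Indeed, $\Gamma(\bc,0,\bz)=0$, so $\Gamma(\bc,\by,\bz)=\Gamma_1(\bc,\by,\bz)\by$ with $\Gamma_1=\int_0^1D_\by\Gamma(\bc,s\by,\bz)\dif s$. Every derivative of $\Gamma_1$ is bounded on bounded sets. By Taylor's formula, the sequence $(\Gamma_1(\bc,\by_l,\bz_l))_l\in\ell^\infty(\mathcal L(X))$ therefore depends smoothly on $(\bc,\xi,\zeta)$. Applying it termwise to $(\by_l)\in Z$ is a bounded bilinear operation with values in $Z$, and taking tail sums is a bounded linear operation on $Z$.

Moreover $\|\Gamma(\bc,\by,\bz)\|\le C\|\by\|(\|\by\|+\|\bz\|)$, so that
\[
\|\mathcal T(\bc,\xi,\zeta)\|_Z\le C(\|\xi\|+\|\zeta\|_Z)^2 .
\]
Fix a cluster state $\bc_0$ with the given partition. Both $\mathcal T$ and its derivative vanish at $(\bc_0,0,0)$. By the implicit function theorem, there are neighborhoods $\mathcal O$ of $(\bc_0,0)$ and $\mathcal O'$ of $0\in Z$ such that \eqref{eq:fp} has exactly one solution $\zeta(\bc,\xi)\in\mathcal O'$ for each $(\bc,\xi)\in\mathcal O$. This solution is smooth in $(\bc,\xi)$ and has derivative zero at $(\bc_0,0)$. Since $X=V\oplus\ker P$, after shrinking $\mathcal O$ the map
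\[
h(\bc,\xi)=\bc+\xi+\zeta_0(\bc,\xi)
\]
is a diffeomorphism of $\mathcal O$ onto an open subset of $X$.

\step3 Now let $\xi$ be arbitrary, and let $\bc$ be a cluster state with $(\bc,0)\in\mathcal O$. Deleting the first $K$ terms of an orbit replaces $\xi$ by $A^{-K}\xi$ and $\zeta$ by $(A^{-K}\zeta_{K+k})_k$. Both tend to zero in norm as $K\to\infty$. By Step 2, two orbits with the same data therefore agree from some time on. Applying $\Phi$ shows that they agree at all times.

For existence, choose $K$ with $(\bc,A^{-K}\xi)\in\mathcal O$, take the orbit with these data, and extend it $K$ steps into the past using $\Phi$. The result has data $(\bc,\xi)$, and
\[
\Psi(\bc,\xi)=\Phi^K\bigl(h(\bc,A^{-K}\xi)\bigr).
\]
The same $K$ works for all nearby pairs, and the right side is smooth. When $t\lambda<1$ it is a local diffeomorphism, by Theorem \ref{thm:wp}(3).
\end{proof}

Let $\cS$ be the set of all pairs $(\bc,\xi)$ in which $\bc$ is a bounded cluster state and $\xi\in X$ has mean zero on each of its clusters. Let $\cS^\circ$ be the subset on which $\bc$ is sufficiently spread out. It is a manifold, being the disjoint union, over partitions, of open subsets of $V\times\ker P$. We write $A_\bc$ for the operator \eqref{eq:A}, which depends only on the partition of $\bc$. We can now prove the main result.

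\begin{theorem}\label{thm:main}
Let $d\ge1$ and let Assumption \ref{as:phi} hold.
\begin{enumerate}
\item Consider $n$ players with arbitrary positive weights, and any $t>0$. Every orbit converges to a cluster state, and every non-constant orbit does so at the exact rate \eqref{eq:rate}. The orbits are in bijection with $\cS$ through
\[
\bx_k=\Psi(\bc,A_\bc^{-k}\xi).
\]
There is a set $\Sigma\subset(\R^d)^n$ of Hausdorff dimension at most $nd-1$ such that every orbit starting outside $\Sigma$ has a sufficiently spread out limit.
\item Consider any population, and let $t\lambda<1$. Let $U\subset X$ be the set of configurations whose iterates converge in $X$ to a sufficiently spread out state. Then $U$ is open and dense, $\Psi:\cS^\circ\to U$ is a $C^\infty$ diffeomorphism, and
\begin{equation}\label{eq:conj}
\Psi^{-1}\circ\tilde E\circ\Psi(\bc,\xi)=(\bc,A_\bc^{-1}\xi)=\bigl(\bc,D\tilde E(\bc)\xi\bigr).
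\end{equation}
If the population is finite, then $\Psi:\cS\to X$ is a bijection and \eqref{eq:conj} holds on all of $\cS$.
\item Let $t\lambda<1$. A fixed point of $\tilde E$ in $X$ is Lyapunov stable if and only if it is sufficiently spread out. The measures whose iterates under $E$ converge exponentially in $W_\infty$ to the law of a sufficiently spread out state form a $W_\infty$-open and dense set of compactly supported probability measures.
\end{enumerate}
\end{theorem}

\begin{proof}
\step1 In a finite population, convergence almost everywhere is convergence in $X$. So Theorem \ref{thm:conv} and Propositions \ref{prop:rate} and \ref{prop:wave} give the rate and the bijection. The formula for $\bx_k$ holds because the orbit started at time $k$ has data $(\bc,A_\bc^{-k}\xi)$.

Set $\Sigma=\Psi(\cS\setminus\cS^\circ)$. There are finitely many partitions. For each of them, the pairs with gap $r$ lie in finitely many smooth hypersurfaces $\{|c_i-c_j|=r\}$ of the $nd$-dimensional space $V\times\ker P$. By Proposition \ref{prop:wave}, $\Psi$ is locally Lipschitz, so it does not increase Hausdorff dimension. This proves (1).

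\step2 Let $t\lambda<1$. Then an orbit is determined by its initial point, so $\Psi$ is injective. By Propositions \ref{prop:rate} and \ref{prop:wave}, it maps $\cS^\circ$ onto $U$ and is a local diffeomorphism there. Hence $U$ is open and $\Psi:\cS^\circ\to U$ is a diffeomorphism. Shifting an orbit by one step gives \eqref{eq:conj}. For finite populations, $\Psi(\cS)=X$ by (1).

Simple functions are dense in $X$. Those that are constant on the parts of a given finite partition form the configuration space of a finite population, with the same map $\Phi$. By (1), $U$ is dense in that space. So $U$ is dense in $X$, which proves (2).

\step3 The stability criterion is Proposition \ref{prop:stable}. Density in (3) follows from (1), since finitely supported measures are $W_\infty$-dense. For openness, suppose that $E^k(m)\to\mu$ in $W_\infty$, where $\mu$ has gap $g>r$. By Theorem \ref{thm:wp}(3), there is $k$ such that $W_\infty(E^k(m'),\mu)<\frac12\min\{r,g-r\}$ for all $m'$ near $m$. Take as the population a coupling that realizes this inequality, and apply Propositions \ref{prop:stable}(1) and \ref{prop:rate}.
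\end{proof}

In particular, if the initial positions of $n$ players have a joint density, then almost surely they converge to one of the states whose local stability was studied in \cite{GMMN}.

\begin{remark}
The bound $nd-1$ is attained for $n\ge2$, because every cluster state with $n$ distinct positions and gap $r$ starts a constant orbit. The assumption $\kappa>0$ is needed for exponential convergence. Indeed, the distance between the players of a two-player population obeys $s_k=s_{k+1}+t\phi'(s_{k+1})$. If $\kappa=0$ and $0<s_0<r$, then $s_k\to0$ while $s_{k+1}/s_k\to1$.
\end{remark}

\section{Generic measures in the Wasserstein space}\label{sec:mediators}

The metric $W_1$, unlike $W_\infty$, allows us to add light players at positions of our choosing. Blondel, Hendrickx and Tsitsiklis \cite{BHT} observed, in a related model, that one light agent can merge two nearby clusters on a line. We show that finitely many added players can merge any finite population in any dimension. These \emph{mediators} play the same game as everyone else; only their initial positions are chosen.

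In this section $t\lambda<1$. For a compact convex set $D$, let $p(D)$ be the largest number of points of $D$ with mutual distances at least $r$.

\begin{lemma}\label{lem:past}
In a finite population, suppose that $\Phi^j(\bx)$ takes values in $D$ for every $j\ge0$. Then $\bx$ takes at most $p(D)$ distinct values.
\end{lemma}

\begin{proof}
Write $\bx^j=\Phi^j(\bx)$. Symmetrization gives $\langle\by,\nabla\cG(\by)\rangle\ge0$, so
\[
\|\bx^{j+1}\|_2^2\ge\|\bx^j\|_2^2+\|\bx^{j+1}-\bx^j\|_2^2 .
\]
The sequence is bounded, so its steps tend to zero. Its limit points are therefore fixed by $\Phi$, hence are cluster states with values in $D$. Choose such states $\bc^j$ with $\|\bx^j-\bc^j\|\to0$. Eventually $\|\bc^{j+1}-\bc^j\|<r/2$, so they share one partition, which has at most $p(D)$ parts.

For this partition, $Q_i\bx^j\to0$. But by \eqref{eq:block}, $\|Q_i\bx^j\|$ is eventually non-decreasing. Hence $\bx^j\in V$ for large $j$. By Theorem \ref{thm:wp}(2), $\bx=\tilde E^j(\bx^j)$ also belongs to $V$.
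\end{proof}

\begin{theorem}\label{thm:mediators}
Let $d\ge1$ and $t\lambda<1$.
\begin{enumerate}
\item Let $n+1$ players start at distinct points $x_0,\dots,x_n$ with convex hull $D$. Add $n(p(D)-1)$ mediators, and give all players arbitrary positive weights. Then the mediators can be placed in $D$ so that all players converge to one point.
\item The measures $m$ for which $E^k(m)$ converges to a Dirac mass form a dense $G_\delta$ subset of $\cP_1(\R^d)$.
\item For every positive sequence $\varepsilon_k\to0$, the measures with $W_1\bigl(E^k(m),\lim_jE^j(m)\bigr)=O(\varepsilon_k)$ form a meager subset of $\cP_1(\R^d)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\step1 Let $p=p(D)$ and $\Delta=\{s\in[0,1]^p:\sum_ls_l=1\}$. Given $s=(s_{b,l})\in\Delta^n$, form for each $b=1,\dots,n$ a chain of players $(b,0),\dots,(b,p)$, where $(b,l)$ starts at
\[
x_0+(s_{b,1}+\dots+s_{b,l})(x_b-x_0).
\]
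The two ends of the chain are the original players $0$ and $b$, and the others are mediators. Fix $K\ge1$, and let $\rho_{b,l}(s)$ be the distance from player $(b,l)$ to player $0$ after $K$ rounds. Since $\bx_k$ is a function of $\bx_{k+1}$, players at distinct positions never meet. So $\rho_{b,p}>0$, and the functions
\[
\gamma_{b,l}=\frac{\rho_{b,l}-\rho_{b,l-1}}{\rho_{b,p}},\qquad l=1,\dots,p,
\]
are continuous on $\Delta^n$. They satisfy $\sum_l\gamma_{b,l}=1$. Also $\gamma_{b,l}=0$ whenever $s_{b,l}=0$, because players who start together stay together.

\step2 We find $s$ at which all $\gamma_{b,l}$ equal $1/p$, using the map from Nash's existence proof \cite{Na}. Put $e_{b,l}=(1/p-\gamma_{b,l})_+$ and $e_b=\sum_le_{b,l}$. By Brouwer's theorem, the continuous self-map
\[
s\mapsto\Bigl(\frac{s_{b,l}+e_{b,l}(s)}{1+e_b(s)}\Bigr)_{b,l}
\]
of $\Delta^n$ has a fixed point. There $e_{b,l}=s_{b,l}e_b$. No $s_{b,l}$ vanishes, since that would force $e_{b,l}=1/p$. If $e_b>0$, then $\gamma_{b,l}<1/p$ for all $l$, contradicting $\sum_l\gamma_{b,l}=1$. So $e_b=0$. Thus all $\gamma_{b,l}\ge1/p$, and equality must hold. That is,
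\begin{equation}\label{eq:even}
\rho_{b,l}=\frac lp\,\rho_{b,p}\qquad\text{for all }b,l.
\end{equation}

\step3 For each $K$, let $\bx^{(K)}$ be the configuration after $K$ rounds for this choice of $s$. By Theorem \ref{thm:conv}(1), $\Phi^j(\bx^{(K)})$ takes values in $D$ for $j\le K$. Any limit point $\bx$ of $(\bx^{(K)})$ therefore satisfies the hypothesis of Lemma \ref{lem:past}, and its distances satisfy \eqref{eq:even}. If $\rho_{b,p}$ were positive for $\bx$, the $b$th chain would occupy $p+1$ distinct points, contrary to the lemma. So $\bx$ is constant. Choose $K$ with $\|\bx^{(K)}-\bx\|<r/2$. Proposition \ref{prop:stable}(1) then proves (1).

\step4 Let $\sigma(m)=\int|x-\bar m|\dif m$, where $\bar m$ is the mean of $m$. This function is continuous on $\cP_1(\R^d)$, and it is non-increasing along orbits by Theorem \ref{thm:conv}(1). The set in (2) equals
\[
\bigcap_{l\ge1}\bigcup_{k\ge0}\{m:\sigma(E^k(m))<1/l\},
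\]
so it is a $G_\delta$. To see that it is dense, apply (1) to finitely supported measures, giving the mediators arbitrarily small total mass.

The complement of this set is also dense. Indeed, add to a finitely supported measure a light atom at distance more than $r$ from the convex hull of its support. By Step 1 of Proposition \ref{prop:stable}, the two parts never interact. Hence each closed set $\{m:\sigma(E^k(m))\le l\varepsilon_k\text{ for all }k\}$, $l\in\mathbb N$, is nowhere dense. The set in (3) is covered by these sets and by the meager complement of the set in (2).
\end{proof}

For two players on a line, (1) uses $\lfloor|x_1-x_0|/r\rfloor$ mediators. This is optimal: with fewer, two neighboring players start at distance at least $r$, and the game splits.

\section{Conclusion}\label{sec:conclusion}

For a finite population, convergence to sufficiently spread out clusters is the outcome for almost every initial condition. For short horizons such an outcome survives small changes in everyone's opinion, yet it can be undone by an arbitrarily light group of well-placed newcomers. Two questions remain.

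\subsection{Connected distributions}

Let $t\lambda<1$. Each round then moves the players by a homeomorphism of $\R^d$, so a connected support stays connected. If such a population splits into several clusters, its convergence cannot be uniform. Theorem \ref{thm:conv} covers this case, but our rate and linearization do not, and Theorem \ref{thm:mediators} excludes a rate valid for all measures. Is there a rate for bounded, compactly supported densities?

\subsection{Long horizons}

For large $t$, Theorem \ref{thm:main}(1) parametrizes all solutions of the first-order conditions, and the sequences of Nash equilibria are among them. It would be interesting to characterize the asymptotic data that come from equilibria.

\end{document}
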